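# Nonparametric Identification of Sparse Q-Matrices from Redundant Tests without Single-Attribute Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Q-matrix of a diagnostic test records which latent attributes each item requires. This paper studies its identifiability in a nonparametric model whose attributes may be dependent, may each be discrete or continuous, and are unknown in number and type. We make three assumptions. Each item has a Lipschitz response function of boundedly many attributes, with a sharp maximum at their full mastery. Each attribute is measured with redundancy $m$ by a subtest involving boundedly many attributes. Every combination of attribute values is sufficiently represented in the population. Within this class, we prove that the Q-matrix, the number of attributes and their types are identifiable, up to merging discrete attributes with identical columns, once $m$ exceeds a large constant. That constant depends on neither the number of attributes nor the number of items $J$, and no single-attribute item is needed. A minimum distance estimator, with no guarantee of fast computation, recovers the structure from $O(\log J)$ subjects. For complete Q-matrices, our bound on $m$ has the optimal order in the number of attributes per item. We also give conditions under which an individual attribute can or cannot be recovered.

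Keywords: Cognitive diagnosis; Q-matrix; nonparametric item response theory; partial mastery; Borsuk–Ulam theorem.

## 1 Introduction

**Diagnostic models and the nature of the attributes.** A diagnostic model explains the responses to $J$ items by $K$ latent attributes, and a $J\times K$ binary matrix $Q$ links the two. Xu and Shang (2018) proved that $Q$ is identifiable in a general family of restricted latent class models. Their theorem takes the attributes to be binary and $K$ to be known, and it requires two single-attribute items for every attribute.

Each of these assumptions can be doubted in applications. Xu and Shang themselves pointed to four further problems: continuous or mixed membership attributes, an unknown $K$, tests that lack single-attribute items, and adaptive tests, in which a subject sees only part of the item bank. The first three raise a common question. Is the Q-matrix a feature of the response distribution, or does it exist only relative to a chosen model of the attributes? The rotation problem of factor analysis suggests the second answer when the attributes are continuous, dependent and never measured alone.

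**Identifiability and related literature.** For discrete attributes the theory is well developed. Gu and Xu (2021) gave necessary and sufficient conditions under the DINA model and generic conditions for general models. Gu (2025) and Lee and Gu (2025) identified $K$ together with the graph, using two pure children per latent variable and two triangular blocks, respectively. Lin and Xu (2026) dispensed with pure items in Boolean factor models. Kivva et al. (2021) recovered the graph from the numbers of mixture components in marginal distributions. All these arguments use a finite latent space.

For continuous attributes, Douglas (2001) and He (2023) proved asymptotic identifiability of nonparametric models with one trait. Chen, Li and Zhang (2020) treated generalized linear factor models with a known $Q$. For the partial mastery models of Shang, Erosheva and Xu (2021), Wu, Martinková and Erosheva (2026) proved generic finite-to-one identifiability, assuming a known $Q$, a Gaussian copula and three single-attribute items per attribute. Related results on nonlinear factor models use anchor variables (Moran et al., 2022) or independent sources observed without noise (Zheng, Ng and Zhang, 2022). A rectangular latent support has been used to remove rotations in linear and polynomial models (Cruces, 2010; Ahuja et al., 2023), and we borrow that idea.

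**Main contributions.** We show that the Q-matrix can be identified without latent classes, parametric response functions or single-attribute items. What identifies it is a restriction already present in Xu and Shang's model: an item is easiest exactly for the subjects who have mastered everything it requires. Under this restriction, $Q$ is encoded in the topology of the set of attainable response probabilities.

Theorem 1 turns this observation into exact identification from a finite test, under the sparsity, regularity, redundancy and population conditions C1–C3 below. The redundancy it needs is independent of $K$ and $J$, and it uses only the distributions of boundedly many responses at a time. Proposition 1 shows that, for complete Q-matrices, this redundancy has the right order in the number of attributes per item. Theorem 2 concerns the attributes themselves. Proposition 2 gives an exponential error bound with constants free of $K$.

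The generality has a price. Both the true and the competing model must satisfy C1–C3, and our constants are far too large to guide the design of a real test. For short tests with attributes known to be binary, the earlier results remain the relevant ones.

Section 2 introduces the model, Section 3 the identifiability results, and Section 4 the estimator. Section 5 is a discussion. All proofs are in the Appendix.

## 2 Q-restricted latent trait models

A subject has an attribute profile $\alpha$ in $\mathcal A=\prod_{k=1}^K\mathcal A_k$. Attribute $k$ is *continuous* if $\mathcal A_k=[0,1]$. It is *discrete* if $\mathcal A_k$ is a finite subset of $[0,1]$ containing 0 and 1. The value 1 stands for full mastery, and $\mathbf 1$ is the profile of all ones.

The profile has distribution $\mu$. Given $\alpha$, the binary responses $R_1,\dots,R_J$ are independent, with $P(R_j=1\mid\alpha)=\theta_j(\alpha)$.

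Let $S_j=\{k:q_{jk}=1\}$, assumed nonempty, and write $S_U=\bigcup_{j\in U}S_j$ for a set $U$ of items. The function $\theta_j$ depends only on the coordinates in $S_j$, and

$$\theta_j(a)=\theta_j(\mathbf 1)\ \text{ if } a_k=1\text{ for all }k\in S_j,\qquad \theta_j(a)<\theta_j(\mathbf 1)\ \text{ otherwise.}\tag{1}$$

For binary attributes, (1) is the main part of restriction (2) in Xu and Shang (2018). Their restriction also lets attributes outside $S_j$ affect non-masters, which we exclude. We assume no monotonicity beyond (1).

**Example 1** (Restricted latent class models). With binary attributes, the DINA model, the reduced RUM and the strictly monotone LCDM satisfy (1). Different items may follow different models.

**Example 2** (Partial mastery). Let $\theta_j^*$ be an item from Example 1. For $a\in[0,1]^K$ put $\theta_j(a)=E\,\theta_j^*(\xi)$, where the $\xi_k$ are independent Bernoulli$(a_k)$ variables. This is the response function of Shang et al. (2021).

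**Example 3** (Multidimensional item response theory). A logistic or normal ogive model with positive loadings on $S_j$ satisfies (1) if the traits range over a bounded box. The multicomponent model of Whitely (1980) satisfies (1) with unbounded traits, once these are mapped to $[0,1]$ by the logistic function.

## 3 Identifiability results

Two discrete attributes with the same column of $Q$ can always be merged into one attribute with more levels. Our notion of equivalence allows this, together with permutations of the columns.

**Definition 1.** *For a set $I$ of items, consider the attributes required by exactly the items in $I$. Let $c(I)$ be the number of continuous ones, and let $v(I)$ be the product of the numbers of levels of the discrete ones (1 if there are none). Two models have the same structure if $c(I)$ and $v(I)$ agree for every $I$.*

We begin with an ideal case, in which the vector $\theta(\alpha)=(\theta_1(\alpha),\dots,\theta_J(\alpha))$ is observed without error. Suppose that $\theta$ is continuous and one-to-one and that $\mu$ has full support. The support of $\theta(\alpha)$ is then a homeomorphic copy of $\mathcal A$. By (1), the part of it where all items in $U$ attain their maxima is a copy of the face

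$$F_U=\{a\in\mathcal A: a_k=1\text{ for all }k\in S_U\}.$$

This face is a disjoint union of cubes, with

$$\text{dimension}=\sum_{I:\,I\cap U=\emptyset}c(I),\qquad \text{number of cubes}=\prod_{I:\,I\cap U=\emptyset}v(I).\tag{2}$$

Both quantities are topological invariants. Taking $U$ to be the complement of $I$ and using induction on $|I|$, they determine $c(I)$ and $v(I)$. The counting step resembles that of Kivva et al. (2021).

A finite test does not reveal this support. Moreover, when $K$ is large, most regions of $\mathcal A$ have exponentially small probability. We therefore need quantitative conditions.

Put $\rho_k(a,b)=|a_k-b_k|$ for a continuous attribute and $\rho_k(a,b)=1\{a_k\ne b_k\}$ for a discrete one. Let $\rho_A=\max_{k\in A}\rho_k$ and $\rho=\max_k\rho_k$. The conditions involve positive integers $s,d,m$ and positive constants $\lambda,L,r,\kappa$.

**C1** Every item has $|S_j|\le s$, and for all profiles $a,b$,
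$$|\theta_j(a)-\theta_j(b)|\le L\rho_{S_j}(a,b),\qquad \theta_j(\mathbf 1)-\theta_j(a)\ge\lambda\rho_{S_j}(a,\mathbf 1).$$

**C2** Every attribute $k$ has a set $N_k$ of at most $d$ attributes with the following property. For any profiles $a,b$, at least $m$ items with $S_j\subseteq N_k$ satisfy
$$|\theta_j(a)-\theta_j(b)|\ge\lambda\rho_k(a,b).$$
These items may depend on $a$ and $b$.

**C3** For every profile $a$ and every nonempty set $A$ of attributes, $\mu\{\alpha:\rho_A(\alpha,a)\le r\}\ge\kappa^{|A|}$.

**Remark 1.** Condition C1 adds a margin to (1), and holds in Examples 1–3 for suitable constants. Condition C3 plays the role of positive class proportions. It holds if each attribute, given the others, lies within $r$ of any prescribed value with probability at least $\kappa$. For fixed $K$ and $r$, every distribution with full support satisfies it for some $\kappa$.

**Remark 2.** With $d=1$, C2 asks for at least $m$ informative single-attribute items per attribute, so $Q$ is complete. With $d=s$, no pattern of rows is excluded. To see this, take any set $S$ of at most $s$ binary or continuous attributes, and include $m$ copies of each of the items
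$$\theta^{(l)}(a)=\frac12\Big(a_l+\frac1{|S|}\sum_{k\in S}a_k\Big),\qquad l\in S.$$
All of them require every attribute in $S$. Since $a_k=2\theta^{(k)}(a)-|S|^{-1}\sum_l\theta^{(l)}(a)$, they satisfy C1 and give C2 for each $k\in S$, with $N_k=S$, $L=1$ and $\lambda=1/(3s)$. At most $msK$ such items cover all the attributes, and any further items satisfying C1 may be added.

**Example 4.** Restriction (1), C2 and C3 are each needed, however large $m$ is. Let $\alpha$ be uniform on $[0,1]^2$.

- Take $m$ copies each of the items $a_1$ and $a_2$. The substitution $a_1=\bar a_1$, $a_2=\bar a_2+\bar a_2(1-\bar a_2)\bar a_1/2$ makes the second group depend monotonically on both attributes. This second model violates (1).
- If every item is $(a_1+a_2)/2$, one attribute explains the data as well as two. The model with two attributes violates C2.
- Take $m$ copies each of $(2a_1+a_2)/3$ and $(a_1+2a_2)/3$. Using these two combinations as attributes gives a test of single-attribute items. This second model violates C3 for small $r$.

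Condition C1 forces $\lambda\le\min(L,1)$. Write $\Lambda=L/\lambda$. Put $n=s$ if $d=1$, and $n=s^2d$ if $d\ge2$. We require

$$r\le\frac1{2000\Lambda^4},\qquad \kappa\le\lambda r,\qquad m\ge\frac{9n}{L^2r^2}\log\frac1\kappa.\tag{3}$$

The middle inequality can always be arranged by decreasing $\kappa$. Finally, define

$$\tau=\kappa^{7n},\qquad M=\lceil3s^2m\kappa^{-4d}\rceil,\qquad \omega=120\lambda\Lambda^3r.$$

None of these quantities involves $K$ or $J$. Bars will denote a second model for the same items.

**Theorem 1.** *Let two models, possibly with different numbers and types of attributes, satisfy C1–C3 with common constants obeying (3). Suppose that on every set of at most $M$ items, their response distributions are within total variation distance $\tau$. Then:*

*(a) the models have the same structure;*

*(b) for every $a\in\mathcal A$ there is $\bar a\in\bar{\mathcal A}$ with $\max_j|\theta_j(a)-\bar\theta_j(\bar a)|\le\omega$, and conversely.*

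**Corollary 1.** *Let two models satisfy C1–C3 with common constants obeying (3), and let them have the same response distribution. Suppose either that all their discrete attributes are binary, or that neither model has two discrete attributes with the same column. Then $K=\bar K$ and, after a column permutation, $Q=\bar Q$. Corresponding attributes have the same type and, if discrete, the same number of levels.*

**Remark 3.** By Remark 2, for fixed constants the identifying test can have $O(K)$ items, none of which measures a single attribute. The proof of Theorem 1 uses only that the $R_j$ lie in $[0,1]$, are conditionally independent and have conditional means $\theta_j(\alpha)$. It therefore also covers polytomous and bounded continuous responses, with otherwise unknown noise distributions.

For binary attributes, three identity submatrices suffice whatever the other items are (Xu and Shang, 2018). No fixed number suffices in the present model.

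**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $d=1$, $L=1$, $\lambda=1/8$, $0<r<1$ and $\kappa=r/8$. If $s\ge C_0m$, there are two models satisfying C1–C3 that have the same response distribution and different structures.*

Fix these constants with $r$ as in (3). Theorem 1 and Proposition 1 then show that the number of identity submatrices needed for identification, uniformly in $K$ and $J$, is of exact order $s$.

Identifying $Q$ does not always identify what an attribute means. The next result concerns the correspondence between profiles in Theorem 1(b).

**Theorem 2.** *(a) In the setting of Theorem 1, suppose the attributes can be labeled so that $Q=\bar Q$. Fix $k$, and suppose that for each $l\ne k$ the set $N_k$ of the first model can be chosen to omit $l$. Then there is a function $g:\bar{\mathcal A}_k\to\mathcal A_k$ such that, whenever $\max_j|\theta_j(a)-\bar\theta_j(\bar a)|\le\omega$, the $\rho_k$-distance between $a_k$ and $g(\bar a_k)$ is at most $240\,d\Lambda^3r$.*

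*(b) Let a model satisfy C1–C3. Suppose that attribute $k$ is continuous and that some $l\ne k$ is required by every item requiring $k$. Then a second model has the same $Q$ and the same response distribution, and satisfies C1–C3 with $(\lambda,L,d,r,\kappa)$ replaced by $(\lambda/3,2L,2d,3r,\kappa^2)$. For every function $g$, some profiles with $\theta(a)=\bar\theta(\bar a)$ have $|a_k-g(\bar a_k)|\ge1/16$.*

**Remark 4.** The error in (a) tends to zero with $r$, whereas the error in (b) does not. If every row of $Q$ is represented by a block of items as in Remark 2, then a continuous attribute falls under (a) exactly when no other column of $Q$ dominates its column. This is a nonparametric counterpart of the condition found by Chen et al. (2020) for a known $Q$, and of the subset condition of Kivva et al. (2021). Theorem 1 identifies $Q$ even when this condition fails.

## 4 Estimation of the Q-matrix

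Fix constants obeying (3), and let $\mathcal M$ be the class of all models for the $J$ items that satisfy C1–C3, with any $K$ and any attribute types. Suppose that subjects are sampled independently and that items are assigned by a design fixed in advance. Assume that each set $V$ of $\min(M,J)$ items is answered in full by at least $N$ subjects, and let $\hat P_V$ be the empirical distribution of their responses.

Choose any model in $\mathcal M$ whose distribution on every such $V$ is within total variation distance $\tau/2$ of $\hat P_V$, and report its structure. If there is no such model, report failure.

**Proposition 2.** *If the true model belongs to $\mathcal M$, the probability that this procedure does not return the true structure is at most*
$$\exp(-c_1N+c_2\log J),\qquad c_1=\tau^2/2,\quad c_2=M+2^M.$$

This bound has the form of Proposition 1 in Xu and Shang (2018), but its constants do not depend on $K$. If every subject answers every item, $O(\log J)$ subjects suffice. Alternatively, no subject need answer more than $M$ items, at the cost of a total sample size polynomial in $J$.

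## 5 Discussion

Within the class defined by C1–C3 and (3), the Q-matrix is a feature of the response distribution. Two analysts who start from different views on the number of attributes, their discreteness or the form of the response functions must arrive at the same structure.

Several limits remain. The bound on $m$ in (3) always exceeds $10^8$, so the results describe orders of magnitude. The optimal dependence on $\lambda$ is open, as is the dependence on $s$ and $d$ when $d\ge2$. The estimator requires the constants of the class and searches over all of $\mathcal M$, and we have no efficient algorithm for it. Condition C3 excludes exact attribute hierarchies. Restriction (1) excludes compensatory models with unbounded traits, which can suffer from a true rotation ambiguity.

## Appendix: Proofs

Sections A.1–A.3 assume the hypotheses of Theorem 1. These are symmetric in the two models, so every statement also holds with their roles exchanged. Put

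$$\delta=5L\Lambda r,\qquad \varepsilon=6\delta,\qquad w=2\omega/\lambda=240\Lambda^3r,\qquad t=n/s.$$

Thus $\omega=4\Lambda\varepsilon$, and $t$ equals 1 if $d=1$ and $sd$ otherwise. From (3),

$$\kappa\le1/2000,\quad 5\kappa\le\delta\le1,\quad Lr\le\delta/5,\quad \omega<\lambda,\quad 7\Lambda w<1,\quad m\ge2,\quad s,d\le n.$$

We first match profiles on small sets of items, then glue these matches together, and finally compare the faces $F_U$.

### A.1 Matching profiles on small sets of items

For each attribute choose a grid that comes within distance $r$ of all its values. For a continuous attribute, $1/r\le1/\kappa$ points suffice. For a discrete attribute take all levels, of which there are at most $1/\kappa$ by C3.

Let $G_k$ be the product of these grids over $N_k$, with the other coordinates set to 1. Then $|G_k|\le\kappa^{-d}$. Note that $k\in N_k$, by C2 applied to profiles differing only in coordinate $k$.

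Call $a,b\in G_k$ *distant* if $\rho_k(a,b)\ge4\Lambda r$. For each unordered distant pair, fix $m$ items as in C2. Each of them satisfies $|\theta_i(a)-\theta_i(b)|\ge4Lr$.

**Lemma 1.** *For each item $j$ there is a function $h_j$ with values in $[0,1]$, depending on at most $sm\kappa^{-2d}$ responses and not on $R_j$, such that $P\{|h_j-\theta_j(\alpha)|>\delta\}\le\tau$.*

*Proof.* We estimate each attribute $k\in S_j$ by pairwise tests, in the manner of Birgé (1983). For each unordered distant pair in $G_k$, keep $m-1$ of its items, none equal to $j$. Say that $a$ *beats* $b$ if

$$\sum_i \operatorname{sign}\{\theta_i(a)-\theta_i(b)\}\Big\{R_i-\frac{\theta_i(a)+\theta_i(b)}2\Big\}>0,$$

where the sum is over these items. Two points cannot beat each other. Let $\hat\alpha_k$ be the $k$th coordinate of the first grid point that beats every point distant from it, or 1 if there is none.

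Condition on $\alpha$, and choose $a^*\in G_k$ with $\rho_{N_k}(\alpha,a^*)\le r$. In the test of $a^*$ against a distant $b$, the summands are independent. Each has range of length 1 and mean at least $2Lr-Lr=Lr$. By Hoeffding's inequality and (3), $a^*$ fails to beat $b$ with probability at most
$$\exp\{-2(m-1)L^2r^2\}\le\kappa^{9n}.$$

If $a^*$ beats all points distant from it, then a point is selected, and that point is not distant from $a^*$. In that case $\hat\alpha_k$ is within $4\Lambda r+r\le5\Lambda r$ of $\alpha_k$.

Let $h_j$ be $\theta_j$ evaluated at $(\hat\alpha_k)_{k\in S_j}$. By C1, its error exceeds $\delta$ with probability at most $s\kappa^{-d}\kappa^{9n}\le\kappa^{7n}$. ∎

The next proof compares two models by predicting each item from the remaining ones, an idea used by Douglas (2001) for a single trait.

**Lemma 2.** *Let $U$ be a nonempty set of items with $|U|\le2s\kappa^{-2d}$ and $|S_U|\le2n$. For every $a\in\mathcal A$ there is $\bar a\in\bar{\mathcal A}$ with $|\theta_j(a)-\bar\theta_j(\bar a)|\le\varepsilon$ for all $j\in U$.*

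*Proof.* Let $h_j$ and $\bar h_j$ be the functions given by Lemma 1 for the two models. The event $H=\{h_j-\bar h_j>3\delta\}$ does not involve $R_j$. Conditional independence and Lemma 1 give

$$E\{(h_j-R_j-\delta)1_H\}=E\{(h_j-\theta_j(\alpha)-\delta)1_H\}\le\tau.$$

In the same way, $\bar E\{(R_j-\bar h_j-\delta)1_H\}\le\tau$. This last integrand involves at most $M$ responses and takes values in an interval of length 2. Its expectation under the first model is therefore at most $3\tau$. Adding the two bounds under the first model,

$$\delta P(H)\le E\{(h_j-\bar h_j-2\delta)1_H\}\le4\tau.$$

The same argument with the signs reversed yields

$$P\{|h_j-\bar h_j|>3\delta\}\le8\tau/\delta.\tag{4}$$

Let $B$ be the event that $|\bar h_j-\theta_j(a)|\le5\delta$ for all $j\in U$. By C3 and C1, with probability at least $\kappa^{2n}$ we have $|\theta_j(\alpha)-\theta_j(a)|\le Lr\le\delta$ for all $j\in U$. Together with Lemma 1 and (4), this gives
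$$P(B)\ge\kappa^{2n}-|U|(\tau+8\tau/\delta).$$

The event $B$ involves at most $M$ responses, so $\bar P(B)\ge P(B)-\tau$. Under the second model, the probability that $B$ occurs and that $|\bar h_j-\bar\theta_j(\bar\alpha)|\le\delta$ for all $j\in U$ is thus at least
$$\kappa^{2n}-11|U|\tau/\delta.$$

Now $11|U|/\delta\le5s\kappa^{-2d-1}\le\kappa^{-4n}$, so this probability is at least $\kappa^{2n}-\kappa^{3n}>0$. Any value of $\bar\alpha$ on this event has the required property. ∎

We say that such an $\bar a$ *matches* $a$ on $U$. Taking $U=\{j\}$ and $a=\mathbf 1$, in both directions, and using (1), we obtain

$$|\theta_j(\mathbf 1)-\bar\theta_j(\mathbf 1)|\le\varepsilon\quad\text{for all }j.\tag{5}$$

### A.2 Proof of Theorem 1(b)

A subtest that involves few attributes in one model might involve many in the other. The next lemma rules this out.

**Lemma 3.** *If $|U|\le t$ and $\bar S_i\subseteq\bar S_U$, then $S_i\subseteq S_U$.*

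*Proof.* Suppose $k\in S_i\setminus S_U$. Let $a$ have $a_k=0$ and all other coordinates 1. The set $U\cup\{i\}$ has at most $t+1\le2s\kappa^{-2d}$ items and involves at most $s(t+1)\le2n$ attributes. By Lemma 2, some $\bar a$ matches $a$ on it.

For $j\in U$ we have $\theta_j(a)=\theta_j(\mathbf 1)$, so (5) gives $\bar\theta_j(\mathbf 1)-\bar\theta_j(\bar a)\le2\varepsilon$. By C1, $\bar\rho_{\bar S_U}(\bar a,\mathbf 1)\le2\varepsilon/\lambda$. Since $\bar S_i\subseteq\bar S_U$, it follows that $\bar\theta_i(\mathbf 1)-\bar\theta_i(\bar a)\le2\Lambda\varepsilon$. Hence

$$\lambda\le\theta_i(\mathbf 1)-\theta_i(a)\le2\Lambda\varepsilon+2\varepsilon\le\omega<\lambda,$$

a contradiction. ∎

For each attribute $l$ of the second model, form a set $U_l$ by taking one of the fixed items for each distant pair in $\bar G_l$. Then $|U_l|\le\kappa^{-2d}$ and $\bar S_{U_l}\subseteq\bar N_l$. We claim that for any $\bar a,\bar a'\in\bar{\mathcal A}$,

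$$\max_{i\in U_l}|\bar\theta_i(\bar a)-\bar\theta_i(\bar a')|\le2\varepsilon\quad\Longrightarrow\quad\bar\rho_l(\bar a,\bar a')\le3\varepsilon/\lambda.\tag{6}$$

Indeed, take $b,b'\in\bar G_l$ within $r$ of $\bar a,\bar a'$ on $\bar N_l$. If they are distant, their item in $U_l$ gives $\lambda\bar\rho_l(b,b')\le2\varepsilon+2Lr$. If they are not, the same bound holds because $\lambda\bar\rho_l(b,b')<4Lr$. Therefore $\lambda\bar\rho_l(\bar a,\bar a')\le2\varepsilon+4Lr\le3\varepsilon$.

For each item $j$, put
$$V_j=\{j\}\cup\bigcup_{l\in\bar S_j}U_l,\qquad\text{so that } |V_j|\le2s\kappa^{-2d}.$$

The set $\bar S_{V_j}$ is covered by the sets $\bar S_i$ of at most $t$ items. If $d=1$, item $j$ alone covers it. If $d\ge2$, it has at most $sd$ elements, and we take one item for each. Lemma 3 now gives $|S_{V_j}|\le st=n$, so Lemma 2 applies to $V_j$.

Fix $a\in\mathcal A$, and let $\bar a^{j}$ match $a$ on $V_j$. For each $l$, pick an item $j(l)$ with $l\in\bar S_{j(l)}$, which exists by C2. Define $Ta\in\bar{\mathcal A}$ by
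$$(Ta)_l=\bar a^{\,j(l)}_l.$$

If $l\in\bar S_j$, both $\bar a^j$ and $\bar a^{j(l)}$ match $a$ on $U_l$. By (6), $\bar\rho_{\bar S_j}(\bar a^j,Ta)\le3\varepsilon/\lambda$. Consequently,

$$|\bar\theta_j(Ta)-\theta_j(a)|\le3\Lambda\varepsilon+\varepsilon\le\omega\quad\text{for all }j.\tag{7}$$

Exchanging the models gives a map $\bar T:\bar{\mathcal A}\to\mathcal A$ with the same property. ∎

### A.3 Proof of Theorem 1(a)

By C1 and C2,
$$\lambda\rho(a,b)\le\max_j|\theta_j(a)-\theta_j(b)|\le L\rho(a,b),$$
and likewise in the second model. With (7), this gives

$$\begin{aligned}\bar\rho(Ta,Tb)&\le\Lambda\rho(a,b)+w,\\ \rho(a,b)&\le\Lambda\bar\rho(Ta,Tb)+w,\\ \rho(\bar T\bar a,a)&\le\Lambda\bar\rho(\bar a,Ta)+w.\end{aligned}\tag{8}$$

Fix any set $U$ of items, possibly empty. For $a\in F_U$ and $j\in U$, (5) and (7) give $\bar\theta_j(\mathbf 1)-\bar\theta_j(Ta)\le2\omega$. By C1, every coordinate of $Ta$ in $\bar S_U$ is within $w$ of 1. Let $\psi(a)\in\bar F_U$ be obtained by resetting these coordinates to 1. Then

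$$\bar\rho(\psi(a),Ta)\le w,\qquad \bar\rho(\psi(a),\psi(b))\le\Lambda\rho(a,b)+w.\tag{9}$$

Define $\bar\psi:\bar F_U\to F_U$ from $\bar T$ in the same way.

*The faces have the same number of cubes.* Two points of a face lie in the same cube exactly when their discrete coordinates agree. This is so whenever their distance is below 1.

If $\rho(a,b)\le w/\Lambda$, then (9) gives $\bar\rho(\psi(a),\psi(b))\le2w<1$. The discrete coordinates of $\psi$ are therefore locally constant, and $\psi$ sends each cube of $F_U$ into a single cube of $\bar F_U$. The same holds for $\bar\psi$. By (8) and (9),
$$\rho(\bar\psi(\psi(a)),a)\le w+\Lambda w+w<1.$$
So the map that $\psi$ induces on cubes has a left inverse and is injective. By symmetry, the two numbers of cubes are equal.

*The faces have the same dimension.* Let the dimensions be $D$ and $\bar D$, and suppose $D>\bar D$. Take a cube $C$ of $F_U$ and the cube $\bar C$ that contains $\psi(C)$.

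Cover $C$ by finitely many open balls of radius $w/\Lambda$ with centers $a^i\in C$. Let $\{\chi_i\}$ be a continuous partition of unity subordinate to this cover, and put
$$\Phi(a)=\sum_i\chi_i(a)\,\psi(a^i).$$
Since $\bar C$ is convex, $\Phi:C\to\bar C$ is well defined and continuous. By (9), $\bar\rho(\Phi(a),\psi(a))\le2w$.

The Borsuk–Ulam theorem states that a continuous map from the sphere $S^{D-1}$ to $\mathbb R^{D-1}$ takes the same value at some pair of antipodal points (Matoušek, 2003). Identify the boundary of $C$ with this sphere by radial projection from the center. As $\bar D\le D-1$, there are opposite boundary points $a,b$ with $\Phi(a)=\Phi(b)$. For $D=1$ this is immediate, since $\bar C$ is a point.

These points have $\rho(a,b)=1$. On the other hand, $\bar\rho(\psi(a),\psi(b))\le4w$, so $\bar\rho(Ta,Tb)\le6w$. Now (8) gives
$$1\le6\Lambda w+w\le7\Lambda w<1,$$
a contradiction. By symmetry, $D=\bar D$.

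Both quantities in (2) thus agree for every $U$, and the models have the same structure. ∎

Corollary 1 follows because, in either of its cases, $v(I)$ determines the number of discrete attributes with column $I$ and their numbers of levels.

### A.4 Proof of Proposition 1

Take $K=s\ge2$ continuous attributes, each with $m$ items whose response function is $a_k$. Let $\mu$ have a density $f$ proportional to $2^{-s}$ on $[1/2,1]^s$ and to 1 elsewhere.

The probability in C3 is at least $r^{|A|}/2$ if $|A|<s$, and at least $(r/2)^s$ if $|A|=s$. Hence C3 holds, and C2 holds with $N_k=\{k\}$. The two models will differ only in one additional item.

Let $\phi_0,\dots,\phi_m$ be the orthonormal polynomials on $[0,1/2]$ for the weight $1/2-x$. Define

$$\beta(a)=\tfrac14\big(2\min_ka_k-1\big)_+,$$
$$z(a)=2^{-s}(\tfrac12-a_1)_+\sum_{i=0}^m\phi_i(a_1)\int_{1/2}^1\beta(y,a_2,\dots,a_s)\,\phi_i(y)\,dy.$$

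For every polynomial $p$ of degree at most $m$, orthonormality gives
$$\int_0^{1/2}z(a)p(a_1)\,da_1=2^{-s}\int_{1/2}^1\beta(a)p(a_1)\,da_1.$$
The function $\beta$ vanishes outside $[1/2,1]^s$, and $z$ vanishes on it. Therefore

$$\int_0^1\{\beta(a)-z(a)\}\,p(a_1)f(a)\,da_1=0\quad\text{for all }a_2,\dots,a_s.\tag{10}$$

The $\phi_i$ and their derivatives are bounded on $[0,1]$ by $C_1^m$, for an absolute constant $C_1$. To see this, note that each has $L^2$ norm at most 2 on $[0,1/4]$. Expand it in the Legendre polynomials of that interval. By their three-term recurrence, the values and derivatives of these polynomials on $[0,1]$ grow at most exponentially in the degree.

The function $\beta$ is bounded by $1/4$ and has Lipschitz constant $1/2$. It follows that the supremum of $|z|$ and the Lipschitz constant of $z$ are at most $C_2^m2^{-s}$, for an absolute constant $C_2$. Choose $C_0\ge2$ so that this is at most $1/16$ when $s\ge C_0m$.

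Give the additional item the response functions
$$\theta_0(a)=(1+a_1)/4,\qquad \bar\theta_0(a)=\theta_0(a)+\beta(a)-z(a),$$
with $S_0=\{1\}$ and $\bar S_0=\{1,\dots,s\}$. Both take values in $[0,1]$ and have Lipschitz constant at most 1, and $\theta_0$ satisfies C1.

If $\min_ka_k\ge1/2$, then $\bar\theta_0(\mathbf 1)-\bar\theta_0(a)\ge\rho(a,\mathbf 1)/2$. Otherwise this difference is at least $1/4-1/16>1/8$. So $\bar\theta_0$ also satisfies C1.

The conditional probability of any response pattern on the other items is a polynomial of degree at most $m$ in $a_1$. By (10), the two response distributions coincide. The structures differ, since the additional item requires one continuous attribute in the first model and $s$ in the second. ∎

### A.5 Proof of Theorem 2

(a) Let $g(x)$ be the $k$th coordinate of $\bar T(1,\dots,1,x,1,\dots,1)$, with $x$ in position $k$.

Start from $\bar a^0=\bar a$. First reset all coordinates outside $N_k$ to 1. Then reset those in $N_k\setminus\{k\}$ to 1, one at a time. This produces profiles $\bar a^0,\dots,\bar a^p$ with $1\le p\le d$. Put $a^0=a$ and $a^i=\bar T\bar a^i$ for $i\ge1$, so that $a_k^p=g(\bar a_k)$.

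By hypothesis, $\bar a^{i-1}$ and $\bar a^i$ agree on some set $N$ that can serve as $N_k$ in C2. Since $Q=\bar Q$, every item with $S_j\subseteq N$ has $\bar\theta_j(\bar a^{i-1})=\bar\theta_j(\bar a^i)$. For these items, $|\theta_j(a^{i-1})-\theta_j(a^i)|\le2\omega$. By C2, $\rho_k(a^{i-1},a^i)\le w$. Summing over $i$ gives the bound $dw$.

(b) Let $H:\mathcal A\to\mathcal A$ change only coordinate $k$, by
$$a_k=\bar a_k+\bar a_k(1-\bar a_k)\bar a_l/2.$$
The derivative in $\bar a_k$ lies in $[1/2,3/2]$, and the endpoints 0 and 1 are fixed, so $H$ is a homeomorphism. Put $\bar\theta_j=\theta_j\circ H$ and $\bar\alpha=H^{-1}(\alpha)$. The response distribution is unchanged. Since $k\in S_j$ implies $l\in S_j$, the function $\bar\theta_j$ depends only on $S_j$.

For $a=H(\bar a)$ and $b=H(\bar b)$,

$$|a_k-b_k|\le2\rho_{\{k,l\}}(\bar a,\bar b),\qquad|\bar a_k-\bar b_k|\le3\rho_{\{k,l\}}(a,b),\qquad1-a_k\ge(1-\bar a_k)/2.$$

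The first and third inequalities give C1 with the stated constants. The second gives C2, with $N_k\cup N_l$ serving for attribute $k$. It also gives C3, by applying the original C3 to $A\cup\{l\}$.

Finally, at $\bar a_k=1/2$ we have $a_k=1/2$ if $\bar a_l=0$ and $a_k=5/8$ if $\bar a_l=1$. One of these values is at distance at least $1/16$ from $g(1/2)$. ∎

### A.6 Proof of Proposition 2

There are at most $J^M$ sets $V$, and each has at most $2^{2^M}\le J^{2^M}$ events. By Hoeffding's inequality, the empirical probability of a given event exceeds its true probability by more than $\tau/2$ with probability at most $\exp(-N\tau^2/2)$.

Outside an event of the stated probability, the true model is therefore within $\tau/2$ of every $\hat P_V$. A model is then selected, and it is within $\tau$ of the true model on every set of at most $M$ items. By Theorem 1, it has the true structure. ∎
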